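\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\d}{\,\mathrm d}
\numberwithin{equation}{section}

\title{A quadratic loss bound for Markov approximations of controlled\\ Hawkes jump-diffusions on long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Hawkes jump-diffusions with bounded smooth intensities and a compact, uniformly mixing state variable, whose drift and jump rates are controlled at a strongly convex cost. The optimal control is computed for an approximate kernel, such as a sum of exponentials, and is then run on the true system. We prove that the loss per unit time is at most a constant times the \emph{square} of the $\mathbb L^1$ kernel error, uniformly in the horizon. It suffices that both kernels lie below a fixed bounded non-increasing function which is $o(t^{-2})$. No subcriticality or sign condition is needed. The decay rate is sharp: for every bounded, integrable, non-increasing kernel with $\liminf t^2\varphi(t)>0$, there is a family of pricing problems in this class whose worst-case loss is of first order along a sequence of exponential approximations.
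\end{abstract}

\section{Introduction and preliminary results}\label{sec:prelim}
\subsection{Introduction}

Market orders, insurance claims and neuronal spikes share a feature: each event changes the rate of the following ones. The standard models for this are the process of Hawkes \cite{H} and its nonlinear version, studied by Br\'emaud and Massouli\'e \cite{BM}. When an agent acts on the rate of the events and on a diffusion which they drive, one is led to systems of the informal type
\[
\begin{cases}
\d X_t=\mu(X_t)\d t+\sigma(X_t)(\alpha^0_t\d t+\d W_t)+\gamma(X_{t-})\d N_t,\\
\ \lambda_t=\alpha^1_t\,\psi\big(X_{t-},\int_0^{t-}\phi(t-s)\nu(X_{s-})\d N_s\big),
\end{cases}
\]
where $\lambda$ is the intensity of $N$, $\alpha$ is the control and $\phi$ is the kernel.

If $\phi$ is a sum of exponentials, finitely many extra variables make the system Markov and dynamic programming applies, see \textit{e.g.} A\"it-Sahalia and Hurd \cite{AH} or Li, Wang and Xi \cite{LWX} for a single exponential. This suggests replacing a general kernel by such a sum $\tilde\phi$, as in Abi Jaber, Miller and Pham \cite{AMP} for Volterra equations and Jusselin \cite{J} for market making. Khabou and Talbi \cite{KT} justified the replacement for Hawkes jump-diffusions with integrable kernels. For Lipschitz rewards and under a subcriticality condition, they bound the difference of the optimal values on $[0,T]$ by $C_1e^{C_2T}\|\phi-\tilde\phi\|_1$. Bielecki, Mastrolia and Yan \cite{BMY} extended the convergence to controlled kernels. Acero, Plank and Zhang \cite{APZ} showed, in a market making model, that the policy obtained from the approximation is nearly optimal for the true kernel.

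The purpose of the approximation is to produce a control. The quantity of interest is therefore the loss
\[
\mathcal L_T(\phi,\tilde\phi)=\text{optimal value for }\phi\ -\ \text{reward, under }\phi,\text{ of the optimal feedback for }\tilde\phi .
\]
Losses of second order in the model error are known for linear-quadratic systems (Mania, Tu and Recht \cite{MTR}) and, on a fixed horizon, for linear-convex systems (Szpruch, Treetanthiploet and Zhang \cite{STZ}, after Guo, Hu and Zhang \cite{GHZ}). Those results use a linear and convex structure which is absent here. Subcriticality does not replace it, because it concerns the system under a frozen control, while the optimal feedback creates a memory of its own.

We prove in Theorem \ref{thm:main} that
\begin{equation}\label{eq:intro}
\mathcal L_T(\phi,\tilde\phi)\le C\,T\,\|\phi-\tilde\phi\|_1^2\qquad\text{for all }T\ge1,
\end{equation}
when $|\phi|$ and $|\tilde\phi|$ lie below a bounded non-increasing function $\bar\phi(t)=o(t^{-2})$. A slightly weaker decay condition suffices. The interaction may be arbitrarily strong and of either sign, and the reward need not be concave in the state. We do require bounded smooth intensities, a compact and uniformly mixing state $X$, and strongly convex control costs. The control does not enter the volatility or the jump sizes, so our framework does not contain that of \cite{KT}. Theorem \ref{thm:sharp} shows that \eqref{eq:intro} fails in this class for non-increasing envelopes with $\liminf t^2\bar\phi(t)>0$. For the power laws $(1+t)^{-p}$, $p>1$, the bound thus holds throughout the class exactly when $p>2$.

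The main step is to show that, \emph{under the optimal control}, one event has an integrable effect on the future. Optimality bounds the relative entropy between the optimal laws issued from two pasts. A multiscale coupling then yields a time scale at which blocks interact weakly, and a linear response estimate turns this into a closed quadratic inequality. Several ideas are borrowed. Block couplings for chains with infinite memory appear in Johansson, \"Oberg and Pollicott \cite{JOP}, and Conforti \cite{C} uses couplings to obtain horizon-free estimates for controlled diffusions. Deducing a global bound from one good scale follows the spirit of Dobrushin and Shlosman \cite{DS}. The borderline $t^{-2}$ is familiar from long-range Ising chains \cite{D,FS,ACCN}. Our counterexample uses the random-cluster representation of the Widom--Rowlinson model \cite{CCK,GH} and a theorem of Newman and Schulman \cite{NS}.

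The rest of Section \ref{sec:prelim} sets out the model. Section \ref{sec:past} studies the dependence of the optimal dynamics on the past. Section \ref{sec:main} contains the main result and Section \ref{sec:example} the counterexample. The proofs are gathered in Section \ref{sec:proofs}, apart from a percolation estimate given in Appendix \ref{sec:app}.

\medskip\noindent\textbf{Notations.} We write $\|\cdot\|_p$ for the norm of $\mathbb L^p(\R_+)$, $\KL$ for relative entropy, and $N(I)$ for the number of events of all types in an interval $I$. Unless stated otherwise, $C$ depends only on the dimensions, on the bounds and constants in Assumptions \ref{ass:coef}--\ref{ass:mix}, and on $\bar\phi$. It never depends on $T$.

\subsection{Preliminary results}

Fix $T\ge1$. Under a reference probability $\PP$, let $W$ be a $d_0$-dimensional Brownian motion and let $N^1,\dots,N^d$ be independent Poisson processes of rate one. We use their augmented filtration. The state solves
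\[
\d X_t=\mu(X_t)\d t+\sigma(X_t)\d W_t+\sum_{i=1}^d\gamma^i(X_{t-})\d N^i_t,\qquad X_0=x_0,
\]
and lives in a closed invariant subset $E$ of the $d_0$-dimensional torus. A \emph{kernel} is a family $\phi=(\phi^i)_{1\le i\le d}$ of bounded integrable Borel functions $\R\to\R^{d_1}$ vanishing on $(-\infty,0]$. We put $|\phi|=\max_i|\phi^i|$ and
\[
u_t=\sum_{i=1}^d\int_0^{t-}\phi^i(t-s)\nu^i(X_{s-})\d N^i_s .
\]
A \emph{control} is a predictable process $\alpha$ with values in $A^0\times\dots\times A^d$. Girsanov's theorem gives a probability $\PP^{\phi,\alpha}\ll\PP$ under which $W-\int\alpha^0\d t$ is a Brownian motion and $N^i$ has intensity $\lambda^i_t=\alpha^i_t\psi^i(X_{t-},u_t)$. The problem is
\[
V_T(\phi)=\sup_\alpha J_T(\phi,\alpha),\qquad J_T(\phi,\alpha)=\E^{\phi,\alpha}\int_0^TF(X_t,u_t,\alpha_t)\d t,
\]
where $F(x,u,a)=f(x,u)-c^0(x,a^0)-\sum_{i\ge1}\psi^i(x,u)c^i(x,a^i)$.

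\begin{Assumption}\label{ass:coef}
All coefficients are Lipschitz in $x$, uniformly in the other variables, and $|\nu^i|\le1$. The $\psi^i$ are non-negative and bounded, with $|\partial_u\psi^i|\le C\psi^i$. The derivatives $\partial_uf$ and $\partial_u\psi^i$ are bounded and uniformly Lipschitz in $u$.
\end{Assumption}

\begin{Assumption}\label{ass:conv}
The set $A^0\subset\R^{d_0}$ is compact and convex, and $A^1,\dots,A^d$ are compact intervals of $(0,\infty)$. The $c^i$ are continuous, and $a\mapsto c^i(x,a)-\kappa|a|^2$ is convex for some fixed $\kappa>0$.
\end{Assumption}

\begin{Assumption}\label{ass:mix}
Consider the laws of $X_1$ obtained from any starting point in $E$, any control, and any predictable process in place of $u$. Any two of them are at total variation distance at most $1-\kappa$.
\end{Assumption}

The sets $A^i$ may be singletons, which gives uncontrolled components. Assumption \ref{ass:mix} is void if $E$ is a point. It holds if $E$ is the torus and $\sigma$ is uniformly elliptic. Indeed, restricting to paths without events and applying the Cauchy--Schwarz inequality to the Girsanov density shows that each law gives mass at least $\mathrm{Leb}(B)^2/C$ to every Borel set $B$.

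\begin{Assumption}\label{ass:mem}
The function $\bar\phi:\R_+\to\R_+$ is bounded, non-increasing and integrable, and
\[
\liminf_{n\to\infty}\frac{M(n)}{\log n}=0,\qquad\text{where}\quad M(n)=\int_0^\infty(s\wedge n)\,\bar\phi(s)\d s .
\]
\end{Assumption}

The last condition holds when $\bar\phi(t)=o(t^{-2})$. A kernel is called \emph{dominated} if $|\phi|\le\bar\phi$ on $\R_+$. We denote by $\Lambda$ an upper bound for the total intensity. By thinning, the events can always be realised as a subset of a Poisson process of rate $\Lambda$.

Let $H^i(x,z)=\max_{a\in A^i}\{a\cdot z-c^i(x,a)\}$. The maximiser $a^i(x,z)=\partial_zH^i(x,z)$ is Lipschitz in $z$. By strong convexity, the gap $R^i(x,z,a)=H^i(x,z)-a\cdot z+c^i(x,a)$ satisfies
\begin{equation}\label{eq:gap}
R^i(x,z,a)\ge\kappa|a-a^i(x,z)|^2,\qquad R^i\big(x,z,a^i(x,z')\big)\le C|z-z'|^2 .
\end{equation}
The Hamiltonian is $H(x,u,z,q)=f(x,u)+H^0(x,z)+\sum_{i\ge1}\psi^i(x,u)H^i(x,q^i)$.

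To restart the problem at time $t$ we use states $\zeta=(x,y)$. Here $y:[0,T]\to\R^{d_1}$ is an arbitrary bounded Borel function, which represents the contribution of the past to future values of $u$. An event of type $i$ at time $s$ sends $\zeta$ to
\[
\Gamma^i_s\zeta=\big(x+\gamma^i(x),\ y+\nu^i(x)\phi^i(\cdot-s)\big),
\]
and $y$ does not change between events. This defines $\zeta_s=(X_s,y_s)$, and $u_s=y_s(s)$. Consider the backward equation
\begin{equation}\label{eq:bsde}
Y_s=\int_s^TH(X_r,u_r,Z_r,U_r)\d r-\int_s^TZ_r\cdot\d W_r-\sum_{i\ge1}\int_s^TU^i_r\d N^i_r,\qquad t\le s\le T,
\end{equation}
and put $v(t,\zeta)=Y_t$. We also set
\[
U^i(s,\zeta)=v(s,\Gamma^i_s\zeta)-v(s,\zeta),\qquad
g_s(\zeta)=\partial_uf(x,y(s))+\sum_{i\ge1}\partial_u\psi^i(x,y(s))\,H^i\big(x,U^i(s,\zeta)\big).
\]

\begin{Proposition}\label{prop:bsde}
Under Assumptions \ref{ass:coef} and \ref{ass:conv}, the following holds for every kernel.
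\begin{enumerate}
\item[(i)] Equation \eqref{eq:bsde} has a unique square-integrable solution, and this solution has moments of all orders. Moreover $Y_s=v(s,\zeta_s)$ and $U^i_s=U^i(s,\zeta_{s-})$.
\item[(ii)] For every control $\alpha$ and $s\in[t,T]$,
\begin{equation}\label{eq:verif}
Y_t-\E^{\phi,\alpha}\Big[\int_t^sF\d r+Y_s\Big]
=\E^{\phi,\alpha}\int_t^s\Big(R^0(X,Z,\alpha^0)+\sum_{i\ge1}\psi^i(X,u)R^i(X,U^i,\alpha^i)\Big)\d r .
\end{equation}
Hence $v$ is the value function and $\alpha^\phi=\big(a^0(X_-,Z),(a^i(X_-,U^i))_{i\ge1}\big)$ is optimal. Under the optimal law $\zeta$ is a strong Markov process. We denote its transition operators by $P_{t,r}$.
\item[(iii)] Replace $u$ by $u+\vartheta e$, where $e$ comes from a bounded perturbation of $y$, of the kernel, or of both. Then $(Y,Z,U)$ is differentiable in $\vartheta$ in the $\mathbb L^2(\PP)$ sense. With $\alpha$ and $\lambda$ the optimal control and intensity, the derivative satisfies
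\begin{equation}\label{eq:deriv}
\int_t^Te_s\cdot g_s(\zeta_s)\d s=\dot Y_t+\int_t^T\dot Z_s\cdot(\d W_s-\alpha^0_s\d s)+\sum_{i\ge1}\int_t^T\dot U^i_s(\d N^i_s-\lambda^i_s\d s).
\end{equation}
\end{enumerate}
\end{Proposition}
\begin{proof}See Section \ref{pf:bsde}.\end{proof}

In particular, for deterministic $e$,
\begin{equation}\label{eq:envelope}
v(t,x,y+e)-v(t,x,y)=\int_0^1\!\!\int_t^Te(s)\cdot P_{t,s}g_s(x,y+\vartheta e)\d s\d\vartheta .
\end{equation}

\section{Sensitivity with respect to the past}\label{sec:past}

Throughout this section Assumptions \ref{ass:coef}--\ref{ass:mem} hold and the kernel is dominated.

\subsection{A multiscale coupling}

We run two copies $\zeta,\zeta'$ of the system in successive steps, the length of each step being fixed when it begins. During a step, the first copy uses the optimal control issued from its current state. For the second copy there are two modes:
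\begin{itemize}
\item in the \emph{optimal mode} it uses its own optimal control;
\item in the \emph{imitation mode} it uses the control of the first copy, read as a functional of its own increments of $(W,N)$.
\end{itemize}
A \emph{coupling} is a choice, at each step, of a joint conditional law with these marginals. A mode has \emph{entropy constant $L$} if, for every step starting at a time $t$ from states $(x,y)$ and $(x,y')$ with the same $x$, the laws $\QQ,\QQ'$ of the increments of $(W,N)$ satisfy
\begin{equation}\label{eq:entropy}
\KL(\QQ\,|\,\QQ')\le L\int_t^T|y-y'|(s)\d s .
\end{equation}

\begin{Proposition}\label{prop:coupling}
Let $L,\delta>0$. There are $n\ge1$, $K\ge1$, $S\ge2\Lambda$ and a non-increasing function $w\ge0$ with $\|w\|_1\le\delta$, all independent of $T$ and of the dominated kernel, with the following property. Put
\[
w_0(s)=K\bar\phi(s)+S\int_0^n\bar\phi(s+a)\d a .
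\]
Start two copies at a time $t\le T-n$ from states with $|y-y'|(t+\cdot)\le w_0$, in a mode with entropy constant $L$. Then there is a coupling which stops at the end of a step, at a time $\tau\in[t+1,t+n]$, and a random non-increasing function $\bar e$, such that
\[
\mathrm{Prob}(X_\tau\ne X'_\tau)\le\delta,\qquad |y_\tau-y'_\tau|(\tau+\cdot)\le\bar e,\qquad \E\,\bar e(s)\le w(s)\quad(s\ge0).
\]
\end{Proposition}
\begin{proof}See Section \ref{pf:coupling}.\end{proof}

We apply this twice. The first application, in the imitation mode, makes the second one possible. Call two states \emph{neighbours at time $t$} if $|y-y'|(t+\cdot)\le\bar\phi$, with no condition on $x,x'$. For example, $\zeta$ and $\Gamma^i_t\zeta$ are neighbours.

\begin{Proposition}\label{prop:bounded}
We have $|v(t,\zeta)-v(t,\zeta')|\le C$ for neighbours at time $t$. Consequently $|U^i|+|g_s|\le C$. Moreover, the optimal mode has entropy constant $C$.
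\end{Proposition}
\begin{proof}See Section \ref{pf:bounded}.\end{proof}

\subsection{Integrable response of the optimal dynamics}

Let $\lambda^i(r,\zeta)=a^i(x,U^i(r,\zeta))\psi^i(x,y(r))$ be the optimal intensity. Let $\mathcal G_r$ be the family consisting of $g_r$ and of the functions
\[
g_r^{i,\ell}(\zeta)=\nu^i(x)\,\lambda^i(r,\zeta)\,P_{r,r+\ell}\,g_{r+\ell}(\Gamma^i_r\zeta),\qquad 1\le i\le d,\quad 0\le\ell\le T-r .
\]
The function $g_r^{i,\ell}$ is the marginal value of $\phi^i(\ell)$ for an event at time $r$. By Proposition \ref{prop:bounded}, all these functions are bounded by $C$.

\begin{Theorem}\label{thm:response}
For each $T$ there is a non-increasing function $\chi$ with $\chi(0)+\|\chi\|_1\le C$ such that
\[
|P_{t,r}G(\zeta)-P_{t,r}G(\zeta')|\le\chi(r-t)
\]
for all dominated kernels, all $t\le r\le T$, all $G\in\mathcal G_r$ and all neighbours $\zeta,\zeta'$ at time $t$.
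\end{Theorem}
\begin{proof}See Section \ref{pf:response}.\end{proof}

\section{The Markov approximation of the optimal control}\label{sec:main}

The control $\alpha^{\tilde\phi}$ is a functional of the path, so it can be used on the system with kernel $\phi$. Its loss is $\mathcal L_T(\phi,\tilde\phi)=V_T(\phi)-J_T(\phi,\alpha^{\tilde\phi})$.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{ass:coef}--\ref{ass:mem} hold. There is a constant $C$ such that, for all $T\ge1$ and all dominated kernels $\phi,\tilde\phi$,
\begin{equation}\label{eq:main}
0\le\mathcal L_T(\phi,\tilde\phi)\le C\,T\,\|\phi-\tilde\phi\|_1^2 .
\end{equation}
Furthermore, $|V_T(\phi)-V_T(\tilde\phi)|\le CT\|\phi-\tilde\phi\|_1$ and, for every control $\alpha$,
\begin{equation}\label{eq:controls}
\E^{\phi,\alpha}\int_0^T|\alpha^\phi_t-\alpha^{\tilde\phi}_t|^2\d t\le C\,T\,\|\phi-\tilde\phi\|_1^2 .
\end{equation}
\end{Theorem}
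\begin{proof}See Section \ref{pf:main}.\end{proof}

Suppose that $\tilde\phi^i(t)=\sum_k\eta^i_ke^{-k\beta t}$ is a finite sum. The future part of $y_t$ is then a linear function of the variables
\[
\xi^{i,k}_t=\int_0^te^{-k\beta(t-s)}\nu^i(X_{s-})\d N^i_s .
\]
Thus $\alpha^{\tilde\phi}$ is the optimal control of the finite-dimensional Markov problem for $(X,\xi)$, as in \cite{KT}. On the true system, $\xi$ is updated from the observed events.

\begin{Corollary}\label{cor:markov}
Let Assumptions \ref{ass:coef}--\ref{ass:mem} hold, let $\phi$ be dominated and let $\beta>0$. There are finite combinations $\phi_n$ of the functions $e^{-k\beta t}$, $k\ge1$, with $|\phi_n|\le\bar\phi+e^{-\beta t}$ and $\|\phi-\phi_n\|_1\to0$. Every such sequence satisfies
\[
\sup_{T\ge1}\ \frac1T\,\mathcal L_T(\phi,\phi_n)\le C_\beta\|\phi-\phi_n\|_1^2 .
\]
\end{Corollary}
\begin{proof}
The forward averages $\hat\phi(t)=h^{-1}\int_t^{t+h}\phi\,\mathbf 1_{[0,1/h]}$, $t\ge0$, are continuous, compactly supported and dominated. They converge to $\phi$ in $\mathbb L^1$ as $h\to0$. Apply Weierstrass' theorem to $e^{\beta t}\hat\phi(t)$ as a function of $e^{-\beta t}\in[0,1]$. For every $\epsilon>0$, this gives an exponential sum within $\epsilon e^{-\beta t}$ of $\hat\phi$. Finally, $\bar\phi+e^{-\beta t}$ satisfies Assumption \ref{ass:mem}.
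\end{proof}

\begin{Remark}
The order of \eqref{eq:main} cannot be improved. Take one type of event, no state $X$, $\psi=\nu=1$, $f=u$ and $c^1(a)=a^2/2-a$. For non-negative kernels and $A^1$ large enough, $\alpha^\phi_t=1+\int_0^{T-t}\phi$. Hence $\mathcal L_T/T\to\frac12\big(\int(\phi-\tilde\phi)\big)^2$.
\end{Remark}

\section{Example: pricing with long memory}\label{sec:example}

A seller displays one of two substitute products. Thus $E$ has two points, denoted $\pm1$, we take $x_0=1$, and there is no Brownian part. There are three types of events: sales $N^+$ and $N^-$, and switches, which flip $X$ and leave no trace in the memory. For a scalar kernel $\varphi\ge0$, put $u^\pm_t=\int_0^{t-}\varphi(t-s)\d N^\pm_s$ and
\[
\psi^\pm(x,u)=\varrho\,\mathbf 1_{x=\pm1}\,e^{-u^\mp/\varrho},\qquad\psi^{\rm sw}=\omega\in(0,1].
\]
We extend $\psi^\pm$ to negative $u$ so that Assumption \ref{ass:coef} holds. The costs and the running reward are
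\[
c^{\rm sw}(a)=a\log a-a,\qquad c^\pm(a)=a\log a-a\pm ba,\qquad f=u^+-u^- .
\]
This is pricing with exponential demand, as in Gallego and van Ryzin \cite{GR}: the price $1-\log a$ multiplies demand by $a$. Each sale inhibits the other product. It also brings a deferred gain or loss through $f$, offset by an immediate transfer $b$.

\begin{Theorem}\label{thm:sharp}
Let $\varphi$ be bounded, non-increasing and integrable, with $\liminf_{t\to\infty}t^2\varphi(t)>0$, and put $m=2\|\varphi\|_1$. One can choose $\varrho$, $\omega$, the action intervals and constants $\kappa_0,C>0$ so that the following holds. Assumptions \ref{ass:coef}--\ref{ass:mix} are satisfied with constants independent of $b\in[0,m]$. For every bounded $\tilde\varphi\ge0$ with $\|\tilde\varphi\|_1\le m$, the problem with $b=\frac12(\|\varphi\|_1+\|\tilde\varphi\|_1)$ satisfies
\begin{equation}\label{eq:sharp}
\liminf_{T\to\infty}\frac{\mathcal L_T(\varphi,\tilde\varphi)}T\ \ge\ \kappa_0\Big|\int_0^\infty(\varphi-\tilde\varphi)\Big|-C\big(\|\varphi-\tilde\varphi\|_1^2+\|\varphi-\tilde\varphi\|_2^2\big).
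\end{equation}
In particular, there are exponential sums $0\le\varphi_n\le\varphi+e^{-t}$ with $0<\|\varphi-\varphi_n\|_1\to0$ for which the left-hand side is at least $\frac{\kappa_0}2\|\varphi-\varphi_n\|_1$.
\end{Theorem}
\begin{proof}See Section \ref{pf:sharp}.\end{proof}

\begin{Remark}
The transfer $b$ depends on $\tilde\varphi$. This is enough to rule out \eqref{eq:main}, whose constant would be uniform in $b$. Thus, among bounded non-increasing integrable envelopes for which $t^2\bar\phi(t)$ has a limit in $[0,\infty]$, the conclusion of Theorem \ref{thm:main} holds if and only if the limit is zero. Irregular envelopes which violate Assumption \ref{ass:mem} but have $\liminf t^2\bar\phi(t)=0$ are covered by neither theorem.
\end{Remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:bsde}}\label{pf:bsde}

After compensation of $N$, the driver is uniformly Lipschitz in $(z,q)$, and its value at $(0,0)$ has moments of all orders. Such equations have a unique solution, which has moments of all orders and depends continuously on the data \cite{BBP,KP}. In particular $v$ is continuous in $(t,x,y)$, with the $\mathbb L^1$ topology for $y$. As in \cite{BBP}, uniqueness shows that after a stopping time the solution is the one issued from the current state. This gives $Y_s=v(s,\zeta_s)$ and the Markov property. Comparing jumps identifies $U$. Taking expectations in \eqref{eq:bsde} under $\PP^{\phi,\alpha}$ gives \eqref{eq:verif}.

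Under any control, the expected reward differs from $\int_t^Tf(x_0,y(s))\d s$ by at most $C(T-t)$, where $C$ depends on the kernel only through a bound for $\|\phi\|_1$. Therefore
\begin{equation}\label{eq:crude}
|v(t,x,y)-v(t,x',y')|\le C(T-t)+C\int_t^T|y-y'| .
\end{equation}
So for fixed $T$ the processes $U$ and $\partial_uH$ are bounded. The difference quotients in $\vartheta$ solve linear backward equations with bounded coefficients. These coefficients converge in measure, because $H$ is $C^1$ in $(u,z,q)$. By stability, as in \cite[Proposition 2.4]{EPQ}, the quotients converge to the solution of the linear equation with driver $e\cdot g+\alpha^0\cdot\dot Z+\sum_i\lambda^i\dot U^i$. This is \eqref{eq:deriv}. \qed

\subsection{Proof of Proposition \ref{prop:coupling}}\label{pf:coupling}

We use an elementary counting bound. If $b_1,b_2,\dots\ge0$ satisfy $\#\{j:b_j\le a\}\le K+S(a\wedge n)$ for all $a\ge0$, then
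\begin{equation}\label{eq:count}
\textstyle\sum_j\bar\phi(s+b_j)\le w_0(s).
\end{equation}
This holds because $\bar\phi(s+\cdot)$ is a mixture of indicators of intervals starting at $0$.

\medskip\noindent\textit{Step 1: choice of the scale.} Put
\[
\eta=\frac1{120L(1+\|\bar\phi\|_1)},\qquad\theta=\frac6\eta,\qquad S=2\Lambda\vee\frac{\Lambda(e^\theta-1)}\theta,\qquad K=\eta\log n .
\]
Choose $\epsilon>0$ with $9LS\epsilon\le1/20$ and $2000S\epsilon\le\delta$. The continuous function $M(a)-\epsilon\log a$ has lower limit $-\infty$, so it has arbitrarily late running minima. Hence there are arbitrarily large $n$ such that
\begin{equation}\label{eq:good}
M(2n)-M(a)\le\epsilon\log(2n/a)\qquad\text{for all }1\le a\le2n .
\end{equation}
We take such an $n$, large enough for the estimates below. Let
\[
h_k=2^{-k}\log n,\qquad a_k=ne^{-h_k},\qquad 0\le k\le k_*,
\]
where $h_{k_*}\in[100,200)$. Thus $a_0=1$ and $a_1=\sqrt n$. For $0\le a\le n$,
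\[
\int_a^\infty w_0\le K\int_a^\infty\bar\phi+S\big(M(2n)-M(a)\big).
\]
For $a\ge\sqrt n$ the first term is at most $KM(2n)/\sqrt n$, which tends to zero by \eqref{eq:good}. So for large $n$,
\begin{equation}\label{eq:mass}
3L\|w_0\|_1\le\frac{h_0}{20},\qquad 3\int_{a_k}^\infty w_0\le9S\epsilon h_k\le\frac{h_k}{20L}\quad(1\le k\le k_*).
\end{equation}

Call the pair \emph{crowded} once one of the copies has had more than $K+S|I|$ events in some interval $I\subset(t,t+n]$. For each copy and each integer $j\ge0$, the process $\exp\theta\big(N((t+j,s])-S(s-t-j)\big)$ is a supermartingale. Here the other copy is revealed only at the ends of steps. By the maximal inequality, crowding has probability at most $2(n+1)e^{-\theta(K-S)}\le n^{-4}$ under any coupling.

Suppose that at time $t'\le t+n$ the pair is not crowded, and that the copies have had the same $X$ and the same events during the last $a\ge0$ units of time. Then $y_{t'}-y'_{t'}$ comes from the initial difference and from the events of the two copies up to time $t'-a$. By \eqref{eq:count},
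\begin{equation}\label{eq:discrepancy}
|y_{t'}-y'_{t'}|(t'+s)\le3w_0(a+s).
\end{equation}

\noindent\textit{Step 2: a ladder of attempts.} A step of level $k$ has length $a_k$. At level $0$ we couple the terminal values of $X$ and $X'$ maximally, and success means that they agree. After a success at level $k-1$ we perform a step of level $k$. It couples the increments of $(W,N)$ maximally, and success means that they agree throughout the step. After any failure we return to level $0$. The procedure halts if the pair is crowded at the end of a step. Step 3 will ensure that it ends before $t+n$.

By \eqref{eq:entropy}, \eqref{eq:mass} and \eqref{eq:discrepancy}, the relative entropy in a step of level $k\ge1$ is at most $h_{k-1}/20=h_k/10$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{T} states that a maximal coupling succeeds with probability at least $\frac12e^{-\KL}$. Hence the conditional probability of success is at least
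\[
p_k=e^{-h_k/5}.
\]
The same bound holds at level $0$, by Assumption \ref{ass:mix}, for large $n$.

Let $t_k$ be the supremum of the conditional expected time, from a start at level $0$, until a success at level $k$ or a halt. A round consists of obtaining a success at level $k-1$ and then trying level $k$. Each round is the last with conditional probability at least $p_k$. Thus $t_k\le(t_{k-1}+a_k)/p_k$, with $t_{-1}=0$, and
\begin{equation}\label{eq:time}
t_k\le\sum_{j\le k}a_j\prod_{i=j}^kp_i^{-1}\le n\sum_{j\le k}e^{-h_j+2h_j/5}\le2ne^{-3h_k/5}.
\end{equation}

\noindent\textit{Step 3: the stopping rule.} We run phases $k=k_*,k_*-1,\dots,1$, in this order. Phase $k$ starts at level $0$. If it achieves a success at level $k$, or if the pair is crowded, we stop. Otherwise the phase \emph{expires} at the first end of a step at which it has lasted at least $ne^{-h_k/5}$. If phase $1$ expires, we also stop. Let $\tau$ be the stopping time.

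Phase $k$ lasts at most $2ne^{-h_k/5}$, and these numbers sum to less than $n$. So $t+1\le\tau\le t+n$. By \eqref{eq:time} and Markov's inequality, phase $k$ expires with probability at most $2e^{-2h_k/5}$. There are three outcomes.
\begin{itemize}
\item We stop, uncrowded, with a success in phase $k$. This has probability at most $q_k$, where $q_{k_*}=1$ and $q_k=2e^{-h_k/5}$ for $k<k_*$. Then $X_\tau=X'_\tau$, and we take $\bar e=3w_0(a_k+\cdot)$.
\item Phase $1$ expires and the pair is uncrowded. This has probability at most $2n^{-1/5}$. We take $\bar e=3w_0$.
\item The pair is crowded. We take $\bar e=w_0+\mathsf N\bar\phi$, where $\mathsf N$ counts the events of both copies in $(t,\tau]$. By the Cauchy--Schwarz inequality, $\E[\mathsf N;\text{crowded}]\le C/n$.
\end{itemize}
Therefore $\E\bar e\le w$, where
\[
w=3\sum_{k=1}^{k_*}q_kw_0(a_k+\cdot)+7n^{-1/5}w_0+Cn^{-1}\bar\phi .
\]
Since $\sum_kq_kh_k\le201$, the bounds \eqref{eq:mass} give $\|w\|_1\le1809S\epsilon+o(1)\le\delta$ for large $n$. Finally, $X_\tau\ne X'_\tau$ has probability at most $3n^{-1/5}\le\delta$. \qed

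\subsection{Proof of Proposition \ref{prop:bounded}}\label{pf:bounded}

Consider two systems started from $(x,y)$ and $(x,y+e)$, with controls $\alpha,\alpha'$ and laws $\QQ,\QQ'$. As functionals of $(W,N)$ they have the same $X$, and $u'=u+e$. For $\lambda=a\psi$ and $\lambda'=a'\psi'$,
\[
\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'
=\psi\Big(a\log\frac a{a'}-a+a'\Big)+a\psi\log\frac\psi{\psi'}+a'(\psi'-\psi).
\]
Each $\psi^i(x,\cdot)$ either vanishes identically or has a Lipschitz logarithm. Girsanov's formula therefore gives
\begin{equation}\label{eq:kl}
\KL(\QQ\,|\,\QQ')\le C\int_t^T|e|+C\,\E^\QQ\int_t^T\Big(|\alpha^0-\alpha'^0|^2+\sum_{i\ge1}\psi^i(X,u)|\alpha^i-\alpha'^i|^2\Big)\d s .
\end{equation}
Taking $\alpha'=\alpha$ shows that the imitation mode has entropy constant $C$.

Choose $C_0$ such that $|\partial_uH(x,u,z,q)|\le C_0(1+\max_i|q^i|)$. Apply Proposition \ref{prop:coupling} in the imitation mode with $\delta=1/(2+2C_0)$. Let $B$ be the supremum of $|v(t,\zeta)-v(t,\zeta')|$ over all $t$ and all states with $|y-y'|(t+\cdot)\le w_0$. This includes neighbours, so $|U^i|\le B$. By \eqref{eq:crude}, $B$ is finite, and the times $t>T-n$ contribute at most $C$.

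For $t\le T-n$, apply \eqref{eq:verif} on each step. The right-hand side vanishes for the first copy and is non-negative for the second. The expected rewards earned before $\tau$ differ by at most $C(n+\|w_0\|_1)\le C$. Using \eqref{eq:envelope} at time $\tau$, we obtain
\[
v(t,\zeta)-v(t,\zeta')\le C+\E\big[v(\tau,\zeta_\tau)-v(\tau,\zeta'_\tau)\big]\le C+\delta B+\delta C_0(1+B).
\]
The roles of the two states can be exchanged. Hence $B\le C+B/2$, which proves the first two claims.

Now let $\alpha,\alpha'$ be optimal for $(x,y)$ and $(x,y+e)$, with solutions $(Y,Z,U)$ and $(Y',Z',U')$. Take the $\QQ$-expectation of the equation for $Y'$. Since $U'$ is bounded, replacing $u'$ by $u$ in its driver costs at most $C|e|$. As $Y_t=\E^\QQ\int_t^TF(X,u,\alpha)\d s$, we get
\[
Y'_t-Y_t\ge\E^\QQ\int_t^T\Big(R^0(X,Z',\alpha^0)+\sum_{i\ge1}\psi^i(X,u)R^i(X,U'^i,\alpha^i)\Big)\d s-C\int_t^T|e| .
\]
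By \eqref{eq:envelope}, $Y'_t-Y_t\le C\int_t^T|e|$. The first inequality in \eqref{eq:gap} now bounds the last term of \eqref{eq:kl} by $C\int_t^T|e|$. \qed

\subsection{Proof of Theorem \ref{thm:response}}\label{pf:response}

Apply Proposition \ref{prop:coupling} in the optimal mode, with $\delta$ to be chosen. This gives new $n$, $w_0$ and $w$. \emph{In this proof the constants $C$ do not depend on $\delta$, $n$, $K$ or $S$.}

Call two states \emph{close at time $t$} if $|y-y'|(t+\cdot)\le w_0$. For $t_0\le T$ define
\[
\chi_{t_0}(\ell)=\sup|P_{t,r}G(\zeta)-P_{t,r}G(\zeta')|,\qquad \mathcal A_{t_0}=1+\|\chi_{t_0}\|_1/n .
\]
The supremum is over dominated kernels, $t\ge t_0\vee0$, $r\in[t+\ell,T]$, $G\in\mathcal G_r$ and states close at time $t$. An empty supremum is zero. The function $\chi_{t_0}$ is non-increasing, bounded by $C$ and zero beyond $T$, and $\mathcal A_T=1$. Fix $t_0$ and write $\chi=\chi_{t_0}$, $\mathcal A=\mathcal A_{t_0}$.

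\medskip\noindent\textit{Step 1: fluctuations over a block.} Let $G\in\mathcal G_r$ and $t_0\le t\le a\le b\le r$, with $b-a\le n$. Under an optimal law started at time $t$, the martingale $\mathcal M_s=P_{s,r}G(\zeta_s)$ satisfies
\begin{equation}\label{eq:block}
\E|\mathcal M_b-\mathcal M_a|^2\le C\chi(r-b)^2 .
\end{equation}
Indeed, let $Q$ be the least positive integer such that $N((a,b]\cap[b-h,b])\le Q+2\Lambda h$ for all $h\ge0$. Poisson domination gives $\E Q^2\le C$, and \eqref{eq:count} gives $|y_b-y_a|(b+\cdot)\le Qw_0$. So $\zeta_b$ is joined to $(x_0,y_a)$ by a chain of $Q$ close pairs, and
\[
|\mathcal M_b-P_{b,r}G(x_0,y_a)|\le Q\chi(r-b).
\]
The subtracted variable is known at time $a$, which proves \eqref{eq:block}.

\medskip\noindent\textit{Step 2: linear response.} Let $t\ge t_0$, let $e$ be bounded and deterministic, and put
\[
\mathcal R(r)=|e(r)|+\mathcal A\int_t^T|e(s)|\,\chi(|r-s|)\d s .
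\]
We claim that
\begin{equation}\label{eq:linear}
|P_{t,r}G(x,y+e)-P_{t,r}G(x,y)|\le
\begin{cases}C\mathcal R(r)&\text{if }G=g_r,\\ C\mathcal R(r)+C\mathcal R(r+\ell)&\text{if }G=g_r^{i,\ell}.\end{cases}
\end{equation}
Since $y$ is arbitrary, it suffices to bound the difference quotients along $y+\vartheta e$ as $\vartheta\to0$. Two things vary: the argument of $G$, and the optimal law $\PP^\vartheta$ of $(W,N)$.

Consider first the argument. Applying \eqref{eq:envelope} at $\zeta$ and at $\Gamma^i_r\zeta$ gives
\[
|U^i(r,x,y+\vartheta e)-U^i(r,x,y)|\le|\vartheta|\int_r^T|e(s)|\chi(s-r)\d s .
\]
Hence $g_r$ and $\lambda^i(r,\cdot)$ vary by at most $C|\vartheta|\mathcal R(r)$, uniformly in the state. Once the first line of \eqref{eq:linear} is proved, we apply it to $P_{r,r+\ell}g_{r+\ell}$. It shows that $g_r^{i,\ell}$ varies by at most $C|\vartheta|(\mathcal R(r)+\mathcal R(r+\ell))$. It thus remains to show that, for any $G\in\mathcal G_r$, the variation of the law contributes at most $C\mathcal R(r)$.

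We work with one coordinate of $G$, and $\zeta$ denotes the unperturbed state. Let $(Z^G,U^G)$ be the integrands in the representation of $\mathcal M_s=P_{s,r}G(\zeta_s)$ under $\PP^0$. The jumps of $\mathcal M$ give $|U^{G,i}_s|\le\chi(r-s)$. The laws $\PP^\vartheta$ are equivalent, and
\[
(\E^\vartheta-\E^0)G(\zeta_r)=\E^\vartheta\int_t^r\Big((\alpha^{\vartheta,0}-\alpha^0)\cdot Z^G+\sum_{i\ge1}(\lambda^{\vartheta,i}-\lambda^i)U^{G,i}\Big)\d s .
\]
Here $|\alpha^{\vartheta,0}-\alpha^0|\le C|Z^\vartheta-Z|$ and $|\lambda^{\vartheta,i}-\lambda^i|\le C|\vartheta e|+C\lambda^i|U^{\vartheta,i}-U^i|$. The densities converge in every $\mathbb L^p$ as $\vartheta\to0$, and the bracket of the bounded martingale $\mathcal M$ has all moments. By Proposition \ref{prop:bsde}(iii), the upper limit of the absolute difference quotient is therefore at most
\[
C\int_t^r|e(s)|\chi(r-s)\d s+CI,\qquad I=\E^0\int_t^r\Big(|\dot Z||Z^G|+\sum_{i\ge1}\lambda^i|\dot U^i||U^{G,i}|\Big)\d s .
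\]

Let $\mathcal N$ be the $\PP^0$-martingale on $[t,r]$, null at $t$, with integrands $|Z^G|\dot Z/|\dot Z|$ and $|U^{G,i}|\operatorname{sgn}\dot U^i$, where $0/0=0$. Its increments have variances no larger than those of $\mathcal M$. By \eqref{eq:deriv} and It\^o's isometry,
\[
I=\E^0\Big[\mathcal N_r\int_t^Te(s)\cdot g_s(\zeta_s)\d s\Big]
=\int_t^Te(s)\cdot\E^0\big[\mathcal N_{r\wedge s}\,P_{r\wedge s,s}\,g_s(\zeta_{r\wedge s})\big]\d s .
\]
Cut $[t,r\wedge s]$ into blocks with right endpoints $(r\wedge s)-jn$, $j\ge0$. Martingale increments over different blocks are orthogonal. On each block, use the Cauchy--Schwarz inequality and \eqref{eq:block}, for $G$ and for $g_s$. The last expectation is then bounded by
\[
C\sum_{j\ge0}\chi(jn)\,\chi(|r-s|+jn)\le C\big(\chi(0)+\|\chi\|_1/n\big)\chi(|r-s|)\le C\mathcal A\,\chi(|r-s|).
\]
So $I\le C\mathcal R(r)$, and \eqref{eq:linear} follows.

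\medskip\noindent\textit{Step 3: closing the inequality.} Let $t\ge(t_0-1)\vee0$, $\ell\ge2n$ and $r\in[t+\ell,T]$. Couple two optimal copies issued from close states. By the Markov property on each step,
\[
P_{t,r}G(\zeta)-P_{t,r}G(\zeta')=\E\big[P_{\tau,r}G(\zeta_\tau)-P_{\tau,r}G(\zeta'_\tau)\big].
\]
We have $\tau\ge t_0$ and $r-\tau\ge\ell/2$. Replacing $X'_\tau$ by $X_\tau$ costs at most $\delta\chi(\ell/2)$. To replace $y'_\tau$ by $y_\tau$, use \eqref{eq:linear} at time $\tau$. For any $r'\ge r$, splitting the integral at $\tau+\ell/4$ gives
\[
\mathcal R(r')\le\bar e(\ell/2)+\mathcal A\big(\|\bar e\|_1\chi(\ell/4)+2\|\chi\|_1\bar e(\ell/4)\big).
\]
Taking expectations, we find for $\ell\ge2n$ that
\[
\chi_{t_0-1}(\ell)\le C\mathcal A\big(\delta\chi(\ell/4)+(1+\|\chi\|_1)\,w(\ell/4)\big).
\]
For $\ell<2n$ we use $\chi_{t_0-1}\le C$. Integrate in $\ell$, divide by $n$, and recall that $\|w\|_1\le\delta$. The result is
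\[
\mathcal A_{t_0-1}\le C_1\big(1+\delta\mathcal A_{t_0}^2\big),
\]
with $C_1\ge1$ independent of $\delta$ and $n$. Choose $\delta=1/(4C_1^2)$. Since $\mathcal A_T=1$, induction gives $\mathcal A_{T-j}\le2C_1$ for all integers $j\ge0$. Neighbours are close, so $\chi_{T-j}$ with $j\ge T$ has the required properties. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Put $\Delta=\tilde\phi-\phi$ and $\varepsilon=\|\Delta\|_1$. The kernels $\phi_\vartheta=\phi+\vartheta\Delta$, $0\le\vartheta\le1$, are dominated.

\medskip\noindent\textit{Step 1: the derivative in the kernel.} A \emph{past} $p$ at time $t$ is a finite list of times $s_j\le t$, with types $i_j$ and weights $|\nu_j|\le1$. Write
\[
y^{\vartheta,p}=\sum_j\nu_j\phi_\vartheta^{i_j}(\cdot-s_j),\qquad\Delta^p=\sum_j\nu_j\Delta^{i_j}(\cdot-s_j).
\]
Let $v_\vartheta$ be the value function for $\phi_\vartheta$. Take expectations in \eqref{eq:deriv} with
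\[
e_s=\Delta^p(s)+\sum_i\int_t^{s-}\Delta^i(s-r)\nu^i(X_{r-})\d N^i_r .
\]
In the second term we condition at the event times and then compensate. This gives
\begin{equation}\label{eq:dkernel}
\frac{\mathrm d}{\mathrm d\vartheta}v_\vartheta(t,x,y^{\vartheta,p})
=\int_t^T\Delta^p(s)\cdot P_{t,s}g_s\d s+\sum_i\int_0^{T-t}\Delta^i(\ell)\cdot\int_t^{T-\ell}P_{t,r}g_r^{i,\ell}\d r\d\ell .
\end{equation}
On the right, all functions refer to $\phi_\vartheta$ and are evaluated at $(x,y^{\vartheta,p})$. Taking $t=0$ and $p$ empty proves the bound on the values.

Let $D(t,x,p)=v_1(t,x,y^{1,p})-v_0(t,x,y^{0,p})$. Suppose that $p'$ is obtained by adding at most one event to $p$. The corresponding states are neighbours, and $\int|\Delta^{p'}-\Delta^p|\le\varepsilon$. By \eqref{eq:dkernel} and Theorem \ref{thm:response},
\begin{equation}\label{eq:D}
|D(t,x',p')-D(t,x,p)|\le C\mathcal E_t(p),\qquad
\mathcal E_t(p)=\varepsilon+\sum_j\int_0^\infty|\Delta(t+s-s_j)|\chi(s)\d s .
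\end{equation}

\noindent\textit{Step 2: the jump integrands.} Work under $\PP^{\phi,\alpha}$ for an arbitrary $\alpha$, and let $p_t$ be the actual past. We have
\[
\mathcal E_t(p_t)=\varepsilon+\int_0^\infty|\Delta(\ell)|\sum_{t-\ell\le s_j\le t}\chi(s_j-t+\ell)\d\ell .
\]
Splitting into unit intervals shows that the inner sum has $\mathbb L^4$ norm at most $C\sum_{k\ge0}\chi(k)\le C$. By Minkowski's inequality, $\E\,\mathcal E_t(p_t)^4\le C\varepsilon^4$. Let $(\hat Y,\hat Z,\hat U)$ be the solution of \eqref{eq:bsde} for $\tilde\phi$ minus the solution for $\phi$. Then \eqref{eq:D} gives $\E|\hat U_t|^2\le C\varepsilon^2$.

\medskip\noindent\textit{Step 3: the Brownian integrand.} The process $\hat Y_t=D(t,X_t,p_t)$ is the sum of a martingale with integrands $(\hat Z,\hat U)$ and a drift $\int\Theta\d t$. Since the jump integrands are bounded,
\[
|\Theta|\le C\big(|\hat Z|+|\hat U|+|\tilde u-u|\big).
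\]
Let $I=(t,t+h]\subset[0,T]$ with $h\le1$. The martingale increment over $I$ is orthogonal to all variables known at time $t$. Hence
\[
\E\int_I|\hat Z|^2\le\E\Big|D(t+h,X_{t+h},p_{t+h})-D(t+h,x_0,p_t)-\int_I\Theta\Big|^2 .
\]
By \eqref{eq:D}, the difference of the two values of $D$ is at most $C(1+N(I))\mathcal E_{t+h}(p_{t+h})$. Also $\int_I|\tilde u-u|\le\int|\Delta(\ell)|N(I-\ell)\d\ell$. Both quantities have $\mathbb L^2$ norm at most $C\varepsilon$. Therefore
\[
\E\int_I|\hat Z|^2\le C\varepsilon^2+Ch\,\E\int_I|\hat Z|^2 .
\]
Cover $[0,T]$ by $O(T)$ intervals with $Ch\le1/2$. Together with Step 2, this yields
\begin{equation}\label{eq:ZU}
\E^{\phi,\alpha}\int_0^T\big(|\hat Z|^2+|\hat U|^2\big)\d t\le CT\varepsilon^2 .
\end{equation}
The maximisers $a^i$ are Lipschitz, so \eqref{eq:controls} follows. Finally take $\alpha=\alpha^{\tilde\phi}$ in \eqref{eq:verif}. By the second inequality of \eqref{eq:gap}, the loss is at most $C$ times the left-hand side of \eqref{eq:ZU}. \qed

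\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

We choose $\varrho$ and $\omega$ as in Lemma \ref{lem:perc}. Here constants may depend on $\varphi$, $\varrho$ and $\omega$.

\medskip\noindent\textit{Step 1: a Gibbs law.} This step holds for any $\varrho>0$ and $\omega\in(0,1]$, any non-negative kernel $\varphi$ of mass at most $m$, and any function $h:[0,T]\to[-m,m]$. Consider a configuration of switches and sales on $(t,T]$, issued from a state $\zeta=(x,y)$ with $y\ge0$. Denote the sale times by $s_j$ and their signs by $\sigma_j=X_{s_j}$. Give the configuration the weight
\[
\mathsf W_h=\omega^{\#\text{switches}}\prod_j\varrho\exp\big(\sigma_jh(s_j)-u^{-\sigma_j}_{s_j}/\varrho\big).
\]
Let $\Xi(t,\zeta)$ be the sum, over sequences of event types, of the Lebesgue integral of $\mathsf W_h$ over ordered times. Under the \emph{Gibbs law} $\mathsf W_h/\Xi$, sales and switches have intensities $\alpha\psi$, with
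\begin{equation}\label{eq:ratios}
\alpha^x=e^{xh(t)}\frac{\Xi(t,\Gamma^x_t\zeta)}{\Xi(t,\zeta)},\qquad\alpha^{\rm sw}=\frac{\Xi(t,-x,y)}{\Xi(t,x,y)} .
\end{equation}
The first ratio is the Gibbs expectation of $\exp\big(-\varrho^{-1}\sum_{\sigma_j=-x}\varphi(s_j-t)\big)$. It is at most one, so sales have intensity at most $\varrho e^m$. By Jensen's inequality, the ratio is then at least $\exp(-me^m)$.

For the second ratio, put $\Sigma(t)=\Xi(t,1,y)+\Xi(t,-1,y)$ and $C'=\omega+\varrho e^m$. Decomposing at the first event gives
\[
-\partial_t\Xi(t,x,y)\ge\omega\,\Xi(t,-x,y),\qquad-\Sigma'\le C'\Sigma .
\]
For $t\le T-1$ it follows that $\Xi(t,x,y)\ge\omega\Sigma(t+1)\ge\omega e^{-C'}\Sigma(t)$. For $t>T-1$ we have $\Xi\ge1$ and $\Sigma\le2e^{C'}$. So the controls \eqref{eq:ratios} lie in compact intervals of $(0,\infty)$ which depend only on $m,\varrho,\omega$. We take these as action intervals. Assumption \ref{ass:mix} holds because the switching rate is bounded above and below.

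Write $\Xi_\varphi[h]$ for the partition function at the initial state, and $\mathsf S=\sum_j\sigma_j$. Changing $h$ to $-h$ amounts to flipping $x_0$, so $\Xi_\varphi[-h]\le C\,\Xi_\varphi[h]$. For constant $h$ this gives
\begin{equation}\label{eq:cosh}
\log\Xi_\varphi[h]-\log\Xi_\varphi[0]\ge\log\E_0\cosh(h\mathsf S)-C,
\end{equation}
where $\E_0$ refers to the Gibbs law with $h=0$.

\medskip\noindent\textit{Step 2: the control problem.} Take $h(t)=\int_0^{T-t}\varphi-b$. The law of a control has density $q=\big(\prod_{\rm events}\alpha\psi\big)\exp(-\int\sum_i\lambda^i)$. Compensating the sums over events gives
\[
J_T(\varphi,\alpha)=\E^{\varphi,\alpha}\log(\mathsf W_h/q)=\log\Xi_\varphi[h]-\KL(\PP^{\varphi,\alpha}\,|\,\text{Gibbs}).
\]
Hence $V_T(\varphi)=\log\Xi_\varphi[h]$, and the optimal law is the Gibbs law. The same holds for $\tilde\varphi$, with weights $\tilde{\mathsf W}$ and field $\tilde h$.

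Put $\bar h=\frac12\int(\varphi-\tilde\varphi)$. With our choice of $b$, both $\int_0^T|h-\bar h|$ and $\int_0^T|\tilde h+\bar h|$ are $o(T)$. All intensities are bounded. We may therefore replace $h$ by $\bar h$ and $\tilde h$ by $-\bar h$ at a cost $o(T)$, both in expected logarithms of weights and, by Jensen's inequality, in $\log\Xi$.

Let $\QQ$ and $\tilde\PP$ be the laws obtained from $\alpha^{\tilde\varphi}$ with the kernels $\varphi$ and $\tilde\varphi$, and let $q$ be the density of $\QQ$. Since $\E^\QQ\log(\mathsf W_0/q)\le\log\Xi_\varphi[0]$,
\[
\mathcal L_T(\varphi,\tilde\varphi)\ge\log\Xi_\varphi[\bar h]-\log\Xi_\varphi[0]-\bar h\,\E^\QQ\mathsf S-o(T).
\]
In the same way, using \eqref{eq:cosh} for $\tilde\varphi$,
\[
\KL(\QQ\,|\,\tilde\PP)=\log\Xi_{\tilde\varphi}[-\bar h]-\E^\QQ\log(\tilde{\mathsf W}_0/q)+\bar h\,\E^\QQ\mathsf S+o(T)\ge\bar h\,\E^\QQ\mathsf S-o(T).
\]
The two laws use the same control, and $u,\tilde u\ge0$. Taylor's formula and Poisson domination give
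\[
\KL(\QQ\,|\,\tilde\PP)\le C\,\E^\QQ\int_0^T|u-\tilde u|^2\le CT\big(\|\varphi-\tilde\varphi\|_1^2+\|\varphi-\tilde\varphi\|_2^2\big).
\]
Combining these three displays with \eqref{eq:cosh} and Lemma \ref{lem:perc} proves \eqref{eq:sharp}.

For the last claim, apply the construction of Corollary \ref{cor:markov} to $(1-1/n)\varphi$, adding $\epsilon e^{-t}$ to keep the sum non-negative. This gives $0\le\varphi_n\le\varphi+e^{-t}$ within $n^{-4}$ of $(1-1/n)\varphi$ in $\mathbb L^1$, hence within $Cn^{-2}$ in $\mathbb L^2$. Then $\int(\varphi-\varphi_n)$ and $\|\varphi-\varphi_n\|_1$ are both equivalent to $\|\varphi\|_1/n$, while the quadratic terms are $O(n^{-2})$. It remains to discard finitely many $n$. \qed

\appendix
\section{Technical lemma}\label{sec:app}

We use the following result of Newman and Schulman \cite{NS}. Consider independent site-bond percolation on $\mathbb Z$, in which a bond of length $j$ is open with probability $p_j$. If $(p_j)_{j\ge2}$ is fixed and $\liminf j^2p_j>1$, then an infinite cluster exists as soon as $p_1$ and the site probability are close enough to one.

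\begin{Lemma}\label{lem:perc}
Let $\varphi$ be as in Theorem \ref{thm:sharp}. If $\varrho$ is large and $\omega$ is small, there is $\kappa_0>0$ such that, for all $h\in\R$,
\[
\liminf_{T\to\infty}\frac1T\log\E_0\cosh(h\mathsf S)\ge2\kappa_0|h| .
\]
\end{Lemma}
\begin{proof}
\textit{Step 1: clusters.} By symmetry we may take $x_0$ uniform. Sample Poisson sales of rate $\varrho$ and Poisson cuts of rate $\omega$ on $[0,T]$. Join each pair of sales $s,s'$ independently with probability $1-e^{-\varphi(|s-s'|)/\varrho}$. These edges group the intervals between cuts into clusters. Reweight the law by $2^{\#\text{clusters}}$ and give the clusters independent uniform signs.

Summing over the edges, and over the cuts at which the sign does not change, leaves a weight proportional to $\mathsf W_0$. So this construction produces the Gibbs law, and
\begin{equation}\label{eq:fk}
\E_0\cosh(h\mathsf S)=\E\prod_{\mathcal C}\cosh(h|\mathcal C|),
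\end{equation}
where $|\mathcal C|$ is the number of sales in the cluster $\mathcal C$.

\medskip\noindent\textit{Step 2: most cells contain many sales.} By Step 1 of Section \ref{pf:sharp} with $h=0$, sales have intensity between $\varrho\exp(-me^m-(u^++u^-)/\varrho)$ and $\varrho$. Realise them by thinning a unit Poisson measure on $[0,T]\times[0,\varrho]$. Put
\[
2c_1=\exp\big(-me^m-16(2\|\varphi\|_\infty+\|\varphi\|_1)\big).
\]
Let $n_j$ be the number of Poisson points above the cell $[j,j+1)\subset[0,T]$, and let $n_j^-$ count those of height at most $2c_1\varrho$. The variables
\[
\lfloor n_j/(8\varrho)\rfloor+\mathbf 1_{\{n_j^-<c_1\varrho\}}
\]
are independent. By Chernoff's bound they are dominated by independent geometric variables $\xi_j$ with $\mathrm{Prob}(\xi_j\ge k)=\epsilon^k$, where $\epsilon\to0$ as $\varrho\to\infty$.

Call $j$ \emph{regular} if $\xi_i+\dots+\xi_j\le j-i$ for all $0\le i\le j$. In that case $n_j^-\ge c_1\varrho$, and $n_i+\dots+n_j\le16\varrho(j-i+1)$ for all $i\le j$. Since $\varphi$ is non-increasing, $u^++u^-\le16\varrho(2\|\varphi\|_\infty+\|\varphi\|_1)$ on the cell. The intensity there is at least $2c_1\varrho$. So the cell is \emph{full}, meaning that it contains at least $c_1\varrho$ sales.

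The regular indices are the idle slots of a queue with arrivals $\xi_j$ and unit service, so they form a renewal sequence. The number of irregular indices before the next regular one equals $k$ with probability $\mathrm{Cat}_k\,\epsilon^k(1-\epsilon)^{k+1}$, where $\mathrm{Cat}_k$ is the Catalan number. As $\mathrm{Cat}_{k+1}\le4\mathrm{Cat}_k$, an index is irregular with probability at most $4\epsilon$, given the status of all earlier ones. Hence the full cells dominate independent sites of probability $1-4\epsilon$.

\medskip\noindent\textit{Step 3: percolation.} Condition on the sale times. Adding a cut at most doubles the cluster weight. So a cell has no cut with probability at least $e^{-2\omega}$, given the cuts outside it. Now condition on the cuts as well. Adding an edge at most halves the cluster weight. So, given all the other edges, the edge $\{s,s'\}$ is present with probability at least
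\[
\tfrac12\big(1-e^{-\varphi(|s-s'|)/\varrho}\big)\ge\varphi(|s-s'|)/(4\varrho),
\]
provided $\varrho\ge\|\varphi\|_\infty$. The graph of full, uncut cells therefore dominates independent site-bond percolation with
\[
\text{site probability }(1-4\epsilon)e^{-2\omega},\qquad p_j=1-\exp\big(-c_1^2\varrho\,\varphi(j+1)/4\big).
\]
The $p_j$ increase with $\varrho$. For large $\varrho$ and small $\omega$, the result of \cite{NS} shows that the origin belongs to an infinite cluster with some probability $2\kappa_0>0$.

Fix $k$. Belonging to a cluster of at least $k$ sites is an increasing limit of local events. Hence $\E\sum_{|\mathcal C|\ge k}|\mathcal C|\ge2\kappa_0T-o(T)$. For $|\mathcal C|\ge k$ we have $\log\cosh(h|\mathcal C|)\ge(|h|-k^{-1}\log2)^+|\mathcal C|$, and the other factors in \eqref{eq:fk} are at least one. Apply Jensen's inequality, let $T\to\infty$, and then let $k\to\infty$.
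\end{proof}

\end{document}
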